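# How Close Is the Validated Fit to the Oracle Fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance between the penalized least squares fit chosen by validation and the best fit on the same path. For the lasso with orthogonal design and Gaussian errors, the worst-case root mean square distance has exact order $\sigma\log p/\sqrt n$. For Sobolev-type quadratic penalties under random design, we treat every regression function with finite, nonzero penalty. Outside a set of sample sizes of density zero, the selected parameter is asymptotically normal around the oracle, and the distance is parametric up to a factor that is bounded on logarithmic average. Exceptional sample sizes do occur, and for a general convex penalty they can fill a polynomially long range.

## 1 Distance to the Oracle Fit

### The problem

We observe $y=g^*+\epsilon$, with $g^*=g_{\theta^*}$, on a training set $T$ and a validation set $V$, each of size $n$. Write $\|\cdot\|_T$ and $\|\cdot\|_V$ for the empirical norms and $\|\cdot\|$ for the population norm. Set

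$$\hat\theta(\lambda)=\arg\min_\theta \tfrac12\|y-g_\theta\|_T^2+\lambda P(\theta),$$

$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\|y-g_{\hat\theta(\lambda)}\|_V,\qquad \tilde\lambda\in\arg\min_{\lambda\in\Lambda}\|g^*-g_{\hat\theta(\lambda)}\|,$$

where the oracle $\tilde\lambda$ is chosen as a function of $T$. Call the two fits $\hat g$ and $\tilde g$, and let

$$d=\|\hat g-\tilde g\|_V .$$

The note *Cross-validation Proof* states a dichotomy: either $d=O_P(\sqrt{\log n/n})$, or $d$ is at most of the order of the oracle error $\|\tilde g-g^*\|$. In nonparametric problems the second bound is polynomially larger than the first. It allows the two fits to differ from each other as much as they differ from the truth.

We ask whether the second alternative is ever needed. The answer depends on the penalty. The settings (O) and (Q) are specified under Other Assumptions.

**Theorem 1 (lasso).** *Take $P(\theta)=\|\theta\|_1$ in the orthogonal Gaussian setting (O). There are absolute constants $c,C>0$ such that, for all $n$, $p$ and $\theta^*$,*

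$$\mathbb E\,d^2\le \frac{C\sigma^2\log^2(2p)}{n},\qquad \mathbb E\big[\|\hat g-g^*\|^2-\|\tilde g-g^*\|^2\big]\le \frac{C\sigma^2\log(2p)}{n}.$$

*For all large $p$, $\ \sup_{\theta^*}\mathbb E\,d^2\ge c\,\sigma^2\log^2(p)/n$.*

**Theorem 2 (quadratic penalties).** *In the random design setting (Q), fix any $\theta^*$ with $0<P(\theta^*)<\infty$. There is a deterministic set $\mathcal N$, omitting only $O(N^{1-c})$ of the integers up to $N$, along which $\hat\lambda/\tilde\lambda\to1$ in probability and*

$$\frac{\sqrt{nD_n}}{\sigma\Gamma_n}\log\frac{\hat\lambda}{\tilde\lambda}\Rightarrow N(0,1),\qquad \frac{\sqrt n\,d}{\sigma\Gamma_n}\Rightarrow|N(0,1)|.$$

*Here $D_n$ and $\Gamma_n$ are the deterministic numbers in (9), $\Gamma_n\ge c$, and*

$$\sum_{n\in\mathcal N,\ n\le N}\frac{\Gamma_n}{n}\le C\log N.$$

By Markov's inequality, for any $\omega_n\to\infty$ we get $d=O_P(\omega_n/\sqrt n)$ along a set of sample sizes of logarithmic density one.

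**Theorem 3 (the second alternative occurs).** *Let the errors be Gaussian.*

*(a) In setting (Q), there are a $\theta^*$ with $0<P(\theta^*)<\infty$ and an infinite sequence of $n$ along which, for $r=n^{-3/(6+4a)}$, the oracle error is $O_P(r)$ and $\Pr(d\ge cr)\ge c$.*

*(b) In setting (O), for each large $N$ there are an extended-valued convex penalty on $\mathbb R^{N+1}$ and a $\theta^*$ with the following property. For every $n\in(N,N^{3/2}]$, the oracle error is at most $r=N^{-1/3}$ and $\Pr(d\ge cr)\ge c$.*

The oracle inequality of Feng and Simon (2020) contains the geometric mean of the oracle risk and a near-parametric term. A similar term appears in Kneip's (1994) bound for $C_p$, and Bellec and Yang (2020) remove it for ordered linear smoothers by aggregating instead of selecting. Theorem 1 removes it for ordinary validation of the orthogonal lasso, and also locates the fit. Its first step is a quantitative form of the quasi-convexity of the soft thresholding risk, due to Mousavi, Maleki and Baraniuk (2018).

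Normal limits for selected smoothing parameters go back to Hall and Marron (1987) and Härdle, Hall and Marron (1988); see Krivobokova (2013) for penalized splines. The classical proofs expand the bias to obtain a single nondegenerate minimum of the risk. Maillard (2021) allows more general rates for series estimators, but assumes monotone squared Fourier coefficients to exclude jumps between minima. Theorem 2 makes no assumption of either kind. Discarding the arguments at which a monotone function moves quickly is an old device, familiar from Wiman–Valiron theory (Hayman, 1974).

### Other Assumptions

- **(O)** Here $g_\theta=X\theta$, the designs are fixed with $X_T^\top X_T=X_V^\top X_V=nI_p$, and $\|g_\theta\|=\|\theta\|_2$. The errors are independent $N(0,\sigma^2)$, and $\Lambda=[0,\infty)$. We make no claim for the lasso with correlated designs.
- **(Q)** The covariates are i.i.d. The errors are i.i.d., independent of the covariates, with mean zero, variance $\sigma^2>0$ and finite fourth moment. We have $g_\theta=\sum_{j\ge1}\theta_j\phi_j$, where the $\phi_j$ are orthonormal for the covariate law, and $P(\theta)=\frac12\sum_j\nu_j\theta_j^2$ with $\nu_j\ge0$. For some $a\in(0,1)$,
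$$1+\nu_j\asymp j^{1/a},\qquad \sup_x\sum_j\frac{\phi_j(x)^2}{1+\lambda\nu_j}\le C\lambda^{-a}\quad(0<\lambda\le1).$$
Finally $\Lambda=[n^{-\tau},1]$ with $1\le\tau<1/a$. Smoothing splines are covered (Section 3).

Under (Q), constants may depend on the model, including $\theta^*$, but not on $n$ or $\lambda$. We write $|\cdot|$ for the Euclidean norm.

### Proof of Theorem 1

Multiply all coefficients by $\sqrt n/\sigma$. The two samples reduce to $Y=\mu+\xi$ and $Y'=\mu+\xi'$, with $\xi,\xi'$ independent standard normal vectors. The path consists of the vectors $\eta_t$, $t\ge0$, with coordinates $\operatorname{sgn}(Y_i)(|Y_i|-t)_+$. The thresholds $\tilde t$ and $\hat t$ minimize, respectively,

$$L(t)=|\eta_t-\mu|^2,\qquad F(t)=|\eta_t-Y'|^2 .$$

Let $A(t)=\#\{i:|Y_i|>t\}$, $\bar A(t)=\mathbb EA(t)$ and $\ell=5\sqrt{\log(2p)}$.

**Step 1: Write the slope of the risk as an exponential family mean**

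Away from the knots,

$$\tfrac12L'(t)=\sum_iU_i1\{|Y_i|>t\},\qquad U_i=t-\xi_i\operatorname{sgn}Y_i .$$

For $s=\pm1$, the event $sY_i>t$ is the event $t-s\xi_i<s\mu_i$. With $\varphi$ the standard normal density and $H(u)=\#\{(i,s):s\mu_i>u\}$, this gives

$$\mathbb E\sum_ih(U_i)1\{|Y_i|>t\}=\int h(u)\varphi(u-t)H(u)\,du .$$

Let $U$ have density $\varphi(u-t)H(u)/\bar A(t)$ and mean $m(t)$. These densities form an exponential family in $t$. Hence

$$\mathbb EL'(t)=2\bar A(t)m(t),\qquad m'(t)=\operatorname{Var}U .$$

On $u<0$ we have $p\le H\le2p$. The mean excess of a standard normal over $t$ is at most $\min(1,1/t)$, so $m(t)\ge-2\min(1,1/t)$.

Since $H$ is nonincreasing, integration by parts gives

$$\mathbb E[h'(U)+(t-U)h(U)]\ge0$$

for every Lipschitz $h\ge0$. Taking $h=1$ shows $m\le t$. Next take $h(u)=(m+2\sqrt{m'}-u)_+$. Chebyshev's inequality and Cauchy–Schwarz give

$$\tfrac34\le\mathbb E[(t-U)h(U)]\le\sqrt{(t+2)^2+m'}\,\sqrt{5m'} .$$

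Therefore $m'\ge2\delta$ on $[0,\ell]$, where $\delta=1/(18((\ell+2)^2+1))$.

Let $t_*$ be the zero of $m$ in $[0,\ell]$, or $\ell$ if there is none. As $m(0)\le0$,

$$\frac{m(t)}{t-t_*}\ge2\delta\qquad(t\in[0,\ell],\ t\ne t_*).\tag{1}$$

**Step 2: Show that the realized loss grows quadratically**

A coordinatewise calculation shows

$$|\eta_t-\eta_{t_*}|^2\le2\int_{t_*}^t(u-t_*)A(u)\,du,$$

with equality when $t\ge t_*$. Define

$$K(t)=\operatorname{sgn}(t-t_*)\sum_i\big(U_i-\delta(t-t_*)\big)1\{|Y_i|>t\},\qquad \Xi=2\int_0^\ell K(t)_-\,dt .$$

Then for all $t\in[0,\ell]$,

$$L(t)-L(t_*)\ge\delta|\eta_t-\eta_{t_*}|^2-\Xi.\tag{2}$$

By (1) and the independence of the coordinates, $\mathbb EK\ge\bar A|m|/2$ and $\operatorname{Var}K\le\bar A(m'+m^2)$. A variable with mean $\alpha>0$ and variance $v$ has expected negative part at most $\min(\sqrt v,\,v/(4\alpha))$. So for any $\varepsilon>0$, with integrals over subsets of $[0,\ell]$,

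$$\mathbb E\Xi\le2\int_{|m|\le\varepsilon}\sqrt{\bar A(m'+m^2)}\,dt+\int_{|m|>\varepsilon}\Big(\frac{m'}{|m|}+|m|\Big)dt.\tag{3}$$

Take $\varepsilon=1/p$. Since $\bar A\le p$ and $m$ is increasing, Cauchy–Schwarz bounds the first term by $C\ell$. The second is at most $2\log(p(\ell+2))+\ell(\ell+2)$. Thus $\mathbb E\Xi\le C\log(2p)$.

**Step 3: Add the validation noise**

By Lemma 1 below,

$$\Psi=\sup_t\Big\{2\langle\xi',\eta_t-\eta_{t_*}\rangle-\tfrac\delta2|\eta_t-\eta_{t_*}|^2\Big\}$$

has mean at most $C/\delta$.

Let $\Omega$ be the event that all $|\xi_i|$ and $|\xi_i'|$ are below $\ell/2$. Then $\Pr(\Omega^c)\le p^{-2}$. On $\Omega$, both $L'$ and $F'$ are positive wherever $t>\ell$ and $A(t)>0$. We may therefore take $\hat t,\tilde t\le\ell$ without changing the fits.

Combining (2) with $F(\hat t)\le F(t_*)$ and $L(\tilde t)\le L(t_*)$ gives, on $\Omega$,

$$|\eta_{\hat t}-\eta_{t_*}|^2\le\frac{2(\Xi+\Psi)}\delta,\qquad|\eta_{\tilde t}-\eta_{t_*}|^2\le\frac\Xi\delta,\qquad L(\hat t)-L(\tilde t)\le2(\Xi+\Psi).$$

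Comparison with $t=0$ shows that both fits are always within $|\xi|+2|\xi'|$ of $\mu$. By Cauchy–Schwarz, $\Omega^c$ contributes $O(1)$ to each expectation. As $1/\delta\asymp\log(2p)$, both upper bounds follow.

**Step 4: Attain the bound with a weak dense signal**

Let $p$ be large and define $t_0$ by $p\Pr(N(0,1)>t_0)=\log^4p$, so that $t_0\sim\sqrt{2\log p}$. Take every $\mu_i=\beta/t_0$.

For $\beta=0$ we have $m(t_0)<0$. For $\beta=2$, the density of $t_0U$ at $t=t_0$ converges, with a dominating exponential tail, to a multiple of $e^v(1\{v<2\}+1\{v<-2\})$. This has positive mean. So we may choose $\beta\in(0,2)$ with $m(t_0)=0$, and then $t_*=t_0$.

The density of $U$ is proportional to $e^{tu-u^2/2}H(u)$ and vanishes above $2/t_0$. It follows that

$$\bar A(t)\asymp t_0^8,\qquad m'+m^2\le Ct_0^{-2}\qquad(|t-t_0|\le1/t_0),$$

and that $|m(t)|\le C/(1+t)$ on $[0,\ell]$.

Apply (3) with $\varepsilon=2\delta t_0^{-4}$. By (1), the first integral only involves $|t-t_0|\le t_0^{-4}$, and we obtain $\mathbb E\Xi\le C\log\log p$. Use (2) on $\Omega$, and $L(t_0)\le2|\xi|^2+2pt_0^2$ off $\Omega$. Since $\tilde t$ is independent of $\xi'$,

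$$\mathbb E[F(t_0)-F(\tilde t)]=\mathbb E[L(t_0)-L(\tilde t)]\le C\log\log p.\tag{4}$$

Let $t_1=t_0+c_1t_0^{-2}$ with $0<c_1\le1$. Since $A(t_1)$ is binomial,

$$\mathbb E|\eta_{t_1}-\eta_{t_0}|\ge(t_1-t_0)\,\mathbb E\sqrt{A(t_1)}\ge cc_1t_0^2 .$$

Also $\mathbb E[L(t_1)-L(t_0)]=2\int_{t_0}^{t_1}\bar Am\le Cc_1^2t_0^2$. Compare $\hat t$ with $t_1$ when $\langle\xi',\eta_{t_1}-\eta_{t_0}\rangle>0$, and with $t_0$ otherwise. For a small absolute $c_1$,

$$\mathbb E[F(t_0)-F(\hat t)]\ge\sqrt{2/\pi}\;\mathbb E|\eta_{t_1}-\eta_{t_0}|-\tfrac12\mathbb E[L(t_1)-L(t_0)]\ge c\log p .$$

Because $\tilde t$ minimizes $L$, we have $F(\tilde t)-F(\hat t)\le2\langle\xi',\eta_{\hat t}-\eta_{\tilde t}\rangle$. By (4) and Lemma 1, for every $\rho>0$,

$$c\log p\le\rho\,\mathbb E|\eta_{\hat t}-\eta_{\tilde t}|^2+C/\rho .$$

Optimizing over $\rho$ proves the lower bound. ∎

### Proof of Theorem 2

Now let $t=\log\lambda$, $I_n=[-\tau\log n,0]$ and $k=\lambda^{-a}$. Primes denote derivatives in $t$. Put

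$$f_t=g_{\hat\theta(\lambda)}-g^*,\qquad L(t)=\|f_t\|^2,\qquad F(t)=\|\epsilon-f_t\|_V^2,$$

and write $\hat t=\log\hat\lambda$, $\tilde t=\log\tilde\lambda$.

**Step 1: Describe the deterministic risk**

With $s_j=1/(1+\lambda\nu_j)$, define

$$B=\sum_j(1-s_j)^2\theta_j^{*2},\qquad W=\sigma^2\sum_js_j^2,\qquad R_n=B+W/n,$$

$$b=B'=2\sum_js_j(1-s_j)^2\theta_j^{*2},\qquad v=-W'=2\sigma^2\sum_js_j^2(1-s_j),$$

$$q=b+v/n,\qquad D=\sum_js_j^2(1-s_j)^2(\theta_j^{*2}+\sigma^2/n).$$

For $t\le0$, the growth of $\nu_j$ and the condition $0<P(\theta^*)<\infty$ give

$$\sum_js_j\asymp W\asymp v\asymp k,\qquad c\lambda^2\le b,B\le C\lambda,\qquad ck/n\le D\le q.\tag{5}$$

Since $s'=-s(1-s)$, each derivative of $s^\alpha(1-s)^\beta$ is bounded by a constant times that function. In particular $|v'|\le Cv$ and $|q'|+|R_n''|+|R_n'''|\le Cq$.

For real $n$, let $t_n$ be the largest minimizer of $R_n$ on $(-\infty,0]$. As $W$ is strictly decreasing, minimizers are nonincreasing in $n$. By (5), $R_n(t_n)\le Cn^{-1/(1+a)}$. Thus $t_n\to-\infty$, and at $t_n$ we have, for large $n$,

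$$k\le Cn^{a/(1+a)},\qquad b=v/n,\qquad D\asymp q\asymp k/n.\tag{6}$$

**Step 2: Trap both minimizers between the optima for nearby sample sizes**

Lemma 2 gives events $\mathcal E$ with $\Pr(\mathcal E)\to1$ such that, for $G\in\{L,F\}$ and $j=1,2,3$,

$$\mathbb E\,1_{\mathcal E}|(G-R_n)^{(j)}(t)|\le C\chi\sqrt{q/n},\qquad\chi=1+k\sqrt{\log n/n}.$$

By (5), $nq\ge c(n\lambda^2+k)\ge cn^{a/(2+a)}$, and $k\le n^{a\tau}$ on $I_n$. So $\chi/\sqrt{nq}\le n^{-3\gamma}$ on $I_n$, for some $\gamma\in(0,1)$ and all large $n$.

Apply $\sup_{I_n}|h|\le\int_{I_n}(|h|+|h'|)$ to $h=(G-R_n)^{(j)}/q$. By Markov's inequality, with probability tending to one,

$$|(G-R_n)^{(j)}|\le n^{-2\gamma}q\quad\text{on }I_n,\qquad j=1,2.\tag{7}$$

For $2^i\le n<2^{i+1}$ put

$$h_n=\lceil2^{i(1-\gamma)}\rceil,\qquad n^\pm=n\pm h_n,\qquad J_n=[t_{n^+},t_{n^-}].$$

By (6), for large $n$ the interval $J_n$ is interior to $I_n$, and $\chi\le C$ on it. Since $R_n'=b-v/n$ and $h_n/n\gg n^{-2\gamma}$, (7) implies

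$$(1-n^{-2\gamma})R_{n^-}'<G'<(1+n^{-2\gamma})R_{n^+}' .$$

Integrating the first inequality shows $G(t)>G(t_{n^-})$ for $t>t_{n^-}$. Integrating the second shows $G(t)>G(t_{n^+})$ for $t<t_{n^+}$. Hence, along all integers,

$$\Pr(\hat t,\tilde t\in J_n)\to1.\tag{8}$$

**Step 3: Discard the sample sizes at which the optimum moves quickly**

Let $M_n=n|J_n|/h_n$. Within a dyadic block, each increment $t_l-t_{l+1}$ enters at most $2h_n$ of the lengths $|J_n|$. For large $i$, therefore,

$$\sum_{2^i\le n<2^{i+1}}\frac{M_n}n\le2(t_{2^{i-1}}-t_{2^{i+2}}).$$

These bounds telescope, and $|t_n|\le C\log n$ by (6). So $\sum_{n_0\le n\le N}M_n/n\le C\log N$ for a large fixed $n_0$. Define

$$\mathcal N=\{n\ge n_0:M_n\le n^{\gamma/3}\}.$$

At most $CN^{1-\gamma/3}\log N$ integers up to $N$ lie outside $\mathcal N$. Along $\mathcal N$ we have $|J_n|\to0$, so (8) gives $\hat\lambda/\tilde\lambda\to1$.

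The shortness of $J_n$ also forces curvature. From now on $n\in\mathcal N$, and $q$ is evaluated at $t_n$. At the endpoints of $J_n$,

$$R_n'(t_{n^\mp})=v(t_{n^\mp})\Big(\frac1{n^\mp}-\frac1n\Big)\sim\pm\frac{qh_n}{2n}.$$

By the mean value theorem, $R_n''\sim q/M_n$ at some point of $J_n$. The oscillation of $R_n''$ on $J_n$ is at most $Cq|J_n|$. This is $o(q/M_n)$, because $M_n|J_n|\le Cn^{-\gamma/3}$. So on the event (7), each of $R_n''$, $L''$ and $F''$ equals $(1+o(1))q/M_n$ uniformly on $J_n$. Define

$$D_n=D(t_n),\qquad\Gamma_n=\frac{2D_n}{R_n''(t_n)}.\tag{9}$$

Then $\Gamma_n\asymp M_n$ by (6), which gives the stated sum. Also $\Gamma_n\ge c$, because $R_n''\le Cq$.

**Step 4: Linearize**

On the events (7) and (8), $F'(\hat t)=L'(\tilde t)=0$. By Lemma 2, $F'(t_n)$ and $L'(t_n)$ are $O_P(\sqrt{q/n})$. Step 3 now yields

$$R_n''(t_n)(\hat t-\tilde t)=(L-F)'(t_n)+o_P(\sqrt{q/n}).$$

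Write $f=f_{t_n}$. Let $\mathbb P_V$ and $\mathbb P$ denote the validation and population averages. Then

$$(L-F)'(t_n)=2(\epsilon,f')_V-2(\mathbb P_V-\mathbb P)(ff').$$

By Lemma 2 and (6), $\|f'\|^2/D_n\to1$ and $\|f\|_\infty+\|f'\|_\infty\to0$ in probability. Conditioning on $T$, the second term is therefore $o_P(\sqrt{q/n})$. Moreover $nD_n\to\infty$, so

$$\frac{\|f'\|_\infty}{\sqrt n\,\|f'\|}\to0\quad\text{in probability}.\tag{10}$$

Lyapunov's theorem, applied given $T$, shows that $\sqrt n(\epsilon,f')_V/(\sigma\sqrt{D_n})\Rightarrow N(0,1)$. This proves the first limit.

For the second, Lemma 2 gives

$$\|\hat g-\tilde g-(\hat t-\tilde t)f'\|_V\le|\hat t-\tilde t|\int_{J_n}\|f_t''\|_V\,dt=|\hat t-\tilde t|\,o_P(\sqrt q).$$

By (10) and Chebyshev's inequality, $\|f'\|_V/\|f'\|\to1$. Hence $d=(1+o_P(1))\sqrt{D_n}\,|\hat t-\tilde t|$. ∎

## 2 Lemmas

### 2.1 Gaussian Noise along a Monotone Path

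**Lemma 1.** *Let each coordinate of a continuous path $\eta_t\in\mathbb R^p$ be monotone in $t$. Let $\xi'$ be standard normal and independent of the path and of $t_0$. For every $\rho>0$,*

$$\mathbb E\sup_t\big\{2\langle\xi',\eta_t-\eta_{t_0}\rangle-\rho|\eta_t-\eta_{t_0}|^2\big\}\le C/\rho .$$

**Proof**

The covering argument is the one for ordered smoothers in Bellec and Yang (2020, Lemma 5.2). Condition on the path and $t_0$. If $t$ lies between $t_0$ and $u$, monotonicity gives

$$|\eta_u-\eta_t|^2\le|\eta_u-\eta_{t_0}|^2-|\eta_t-\eta_{t_0}|^2 .$$

So the part of the path within $r$ of $\eta_{t_0}$ is covered by $2(1+r^2/\varepsilon^2)$ balls of radius $\varepsilon$. Let $Z(r)$ be the supremum of $\langle\xi',\eta_t-\eta_{t_0}\rangle$ over that part. Dudley's entropy bound and Gaussian concentration give $\mathbb EZ(r)^4\le Cr^4$.

With $r_j=2^j/\rho$, the supremum in the lemma is at most

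$$2Z(r_0)+\sum_{j\ge1}\big(2Z(r_j)-\rho r_j^2/4\big)_+ .$$

Since $(x-\alpha)_+\le x^4/\alpha^3$, the $j$th term has mean at most $C4^{-j}/\rho$. ∎

### 2.2 Derivatives of the Loss for a Quadratic Penalty

We keep the notation of the proof of Theorem 2. Let $L_V(t)=\|f_t\|_V^2$, $S=\operatorname{diag}(s_j)$ and $e_j=(\epsilon,\phi_j)_T$.

**Lemma 2.** *Under (Q), let $0<P(\theta^*)<\infty$. There are events $\mathcal E$, determined by $T$, with $\Pr(\mathcal E)\to1$, such that for large $n$ and all $t\in I_n$:*

*(a) $\mathbb E1_{\mathcal E}|(G-R_n)^{(j)}|\le C\chi\sqrt{q/n}$ for $G\in\{L,L_V,F\}$ and $1\le j\le3$.*

*(b) $\mathbb E1_{\mathcal E}\|f^{(j)}\|^2\le Cq$ for $1\le j\le3$, and $\mathbb E1_{\mathcal E}\|f^{(j)}\|_\infty^2\le C(k\lambda+k^2/n)$ for $0\le j\le3$.*

*(c) $\mathbb E1_{\mathcal E}|\hat\theta-S(\theta^*+e)|^2\le C\chi^2/n$ and $\mathbb E1_{\mathcal E}\big|\|f'\|^2-D\big|\le C\chi\sqrt{q/n}$.*

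**Proof**

**Step 1: Control the empirical Gram operator**

Let $\psi(x)=(s_j^{1/2}\phi_j(x))_j$, so that $|\psi|^2\le Ck$. With $\mathbb P_T$ the training average, put $\Delta=\mathbb P_T\psi\psi^\top-S$.

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). If $X_i$ are i.i.d., centered and symmetric, with $\|X_i\|\le U$ and $\mathbb EX_i^2\preceq Q$, then for $x\ge\sqrt{\|Q\|/n}+U/(3n)$,

$$\Pr\Big(\Big\|\frac1n\sum_iX_i\Big\|>x\Big)\le\frac{8\operatorname{tr}Q}{\|Q\|}\exp\Big(-\frac{nx^2/2}{\|Q\|+Ux/3}\Big).$$

The bound extends to our operators by finite-dimensional compression. Apply it with $U=Ck$ and $Q=CkS$ at the $O(\log n)$ points $\lfloor t\rfloor$, $t\in I_n$. The $s_j$ decrease in $t$, so $\|\Delta_t\|\le\|\Delta_{\lfloor t\rfloor}\|$. Hence the event

$$\mathcal E=\big\{\|\Delta\|\le C\sqrt{k\log n/n}\ \text{ on }I_n\big\}$$

has probability tending to one, and on it $\|\Delta\|\le1/2$.

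Differentiating $\psi$ multiplies it by a bounded diagonal operator. So the first three derivatives of $\Delta$ have norm at most $C\|\Delta\|$, and those of $(I+\Delta)^{-1}$ are bounded on $\mathcal E$.

**Step 2: Expand the fit**

Put $g^\circ=g_{(I-S)\theta^*}$, $z_0=S^{1/2}e$ and $\zeta=(\mathbb P_T-\mathbb P)(\psi g^\circ)$. The normal equations give

$$\hat\theta=S\theta^*+S^{1/2}(z_0+z_1),\qquad z_1=(I+\Delta)^{-1}(\zeta-\Delta z_0).\tag{11}$$

Let $0\le j\le3$. Since $(1-s_l)^2/s_l\le\lambda\nu_l$, we have $\|g^{\circ(j)}\|^2\le C\lambda$ and $\|g^{\circ(j)}\|_\infty^2\le Ck\lambda$. Computing variances, and using $k\lambda\le1$,

$$\mathbb E|z_0^{(j)}|^2\le\frac{Ck}n,\qquad\mathbb E|\zeta^{(j)}|^2\le\frac Cn,\qquad\mathbb E1_{\mathcal E}|z_1^{(j)}|^2\le\frac{C\chi^2}n\le\frac{Ck}n.\tag{12}$$

Now $f=-g^\circ+\langle\psi,z_0+z_1\rangle$, and $\|g^{\circ(j)}\|^2\le Cb$ for $j\ge1$. This proves (b) and the first half of (c).

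**Step 3: Expand the population loss**

Let $u=S^{1/2}(I-S)\theta^*$, so that $|u^{(j)}|^2\le Cb$. By (11),

$$L-R_n=-2\langle u,z_0\rangle+\big(\langle z_0,Sz_0\rangle-W/n\big)-2\langle u,z_1\rangle+2\langle z_0,Sz_1\rangle+\langle z_1,Sz_1\rangle .$$

By (12) and Cauchy–Schwarz, the derivatives of the last three terms have absolute mean at most $C\chi\sqrt{q/n}$ on $\mathcal E$.

A derivative of the first term has the form $\sum_l\beta_le_l$ with $|\beta|^2\le Cb$. It is centered, with variance at most $Cb/n$.

A derivative of the second term is the centered version of $\sum_l\alpha_le_l^2$ with $|\alpha_l|\le Cs_l^2$. Write it as a double sum over observations. The diagonal part has variance at most $Ck^2/n^3$. The off-diagonal part has variance at most $2\sigma^4\sum_l\alpha_l^2/n^2\le Ck/n^2$. Both are at most $Cq/n$, which proves (a) for $L$.

The same estimates, applied to

$$\|f'\|^2=\big|-S(I-S)(\theta^*+e)+(S^{1/2}z_1)'\big|^2,$$

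give the second half of (c).

**Step 4: Pass to the validation set**

Given $T$, the derivatives of $L_V-L$ and of $F-L_V$ of orders one to three are centered i.i.d. averages. Their conditional standard deviations are at most

$$\frac C{\sqrt n}\Big(1+\max_{0\le i\le3}\|f^{(i)}\|_\infty\Big)\max_{1\le i\le3}\|f^{(i)}\| .$$

By (b), this has mean at most $C\chi\sqrt{q/n}$ on $\mathcal E$. ∎

### 2.3 Two Nearly Tied Fits

**Lemma 3.** *Let the errors be Gaussian, and condition on $T$ and the validation covariates. Let $\mathcal C$ be a curve of fits with $\|\cdot\|_V$-length at most $Ar$. Suppose it contains $g_0,g_1,g_2$, where $\|g_1-g_2\|_V\ge r/A$ and*

$$\|g_i-g^*\|_V^2\le\min_{g\in\mathcal C}\|g-g^*\|_V^2+Ar/\sqrt n\qquad(i=1,2).$$

*Then, with probability at least $c$, every minimizer of the validation error over $\mathcal C$ is at distance at least $cr$ from $g_0$. The constant $c$ depends only on $A$ and $\sigma$.*

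**Proof**

We may assume $\|g_1-g_0\|_V\ge r/(2A)$. Comparing a minimizer $g$ with $g_1$ gives

$$2(\epsilon,g_1-g_0)_V\le2(\epsilon,g-g_0)_V+Ar/\sqrt n .$$

The left side is normal with standard deviation at least $\sigma r/(A\sqrt n)$. So it exceeds $2Ar/\sqrt n$ with probability at least some $p_0(A,\sigma)>0$.

The curve is covered by $1+Ar/\varepsilon$ balls of radius $\varepsilon$. By Dudley's bound, the supremum of $2(\epsilon,g-g_0)_V$ over $g\in\mathcal C$ within $cr$ of $g_0$ has mean at most $C\sigma cr\sqrt{\log(2+A/c)/n}$. For small $c$, it exceeds $Ar/\sqrt n$ with probability at most $p_0/2$. So with probability at least $p_0/2$, no minimizer is within $cr$ of $g_0$. ∎

## 3 Examples

### Wavelet Shrinkage with Several Thresholds

Thresholds for orthogonal wavelet coefficients can be chosen by cross-validation (Nason, 1996). In setting (O), split the coefficients into $J$ blocks of sizes $p_1,\dots,p_J$, each with its own lasso parameter. Both the loss and the validation error separate over the blocks. Theorem 1 gives, for every signal,

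$$\mathbb E\,d^2\le\frac{C\sigma^2}n\sum_{j=1}^J\log^2(2p_j).$$

This order is attained when all blocks are large.

### Smoothing Splines

Let the covariate have a density on $[0,1]$ bounded away from zero and infinity, and let $P=\frac12\int(g^{(m)})^2$ with $m\ge1$. Take the eigenbasis of this form relative to $\|\cdot\|^2$. Min–max comparison with the uniform density gives $1+\nu_j\asymp j^{2m}$. Also

$$\sum_j\frac{\phi_j(x)^2}{1+\lambda\nu_j}=\sup_g\frac{g(x)^2}{\|g\|^2+\lambda\int(g^{(m)})^2}\le C\lambda^{-1/(2m)},$$

by the Sobolev inequality on an interval of length $\lambda^{1/(2m)}$ containing $x$. So (Q) holds with $a=1/(2m)$. Theorem 2 applies to every $g^*\in H^m[0,1]$ that is not a polynomial of degree below $m$.

### A Lacunary Regression Function (Proof of Theorem 3(a))

**Step 1: Produce a tie**

Choose indices with $\nu_{j_1}\ge2$ and $\nu_{j_{l+1}}\ge\exp(\nu_{j_l})$. Set $\theta^*_{j_l}=\nu_{j_l}^{-3/4}$, and set the other coefficients to zero. Then $0<P(\theta^*)<\infty$.

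For large $l$, write

$$\nu=\nu_{j_l},\qquad r=\nu^{-3/4},\qquad x=\lambda\nu,\qquad A_l=\sum_{i<l}\nu_{j_i}^{1/2}\le C\log\nu .$$

Consider real sample sizes $n=\beta\nu^a/r^2$, with $\beta$ in a fixed compact subset of $(0,\infty)$. Then $r\asymp n^{-3/(6+4a)}$, and

$$\frac{R_n}{r^2}=\Big(\frac x{1+x}\Big)^2+\frac W{nr^2}+\rho,\qquad\frac W{nr^2}\asymp\frac{x^{-a}}\beta,\qquad0\le\rho\le x^2\nu^{-1/2}A_l+Ce^{-\nu}.$$

Taking $x=\nu^{1/8}$ shows $\min R_n\le(1+o(1))r^2$. Choose three constants in turn.

- Take $\beta_1$ so large that, for $\beta=\beta_1$, $R_n\le r^2/2$ at $x=1$. Every minimizer then has $x\le3$.
- As $a<1$, there is $X\ge3$ such that $R_n/r^2\ge1-2/x+cx^{-a}/\beta_1\ge1+1/x$ for $x\ge X$ and $\beta\le\beta_1$. For large $l$, no minimizer has $x\in[X,2X]$.
- Take $\beta_0$ so small that, for $\beta=\beta_0$, $W/(nr^2)\ge2$ whenever $x\le2X$. Every minimizer then has $x>2X$.

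The values $\beta\in[\beta_0,\beta_1]$ having a minimizer with $x\le X$ form a nonempty closed set. So do those having a minimizer with $x\ge2X$. The two sets cover the interval, so they meet. Hence some $R_{n_*}$ has minimizers $t^1$ and $t^2$ on opposite sides of the gap.

Let $n=\lfloor n_*\rfloor$. By monotonicity, $t^1,t^2\in J_n$.

**Step 2: Check the conditions of Lemma 3**

Since $\min R_{n^\pm}\le2r^2$, on $J_n$ we have $x\ge c$ and $B\le2r^2$. By (5), $\lambda\le Cr$ there. So $\lambda\nu_{j_i}\le1$ for $i<l$, and $\lambda^2A_l\le4B\le8r^2$. Moreover

$$q\le Cr^2(x^{-1}+x^{-a}+e^{-\nu})+2\lambda^2A_l .$$

Together with $|J_n|\le C\log\nu$, these bounds give $\int_{J_n}\sqrt q\,dt\le Cr$.

By Lemma 2(b), the path over $J_n$ has length $O_P(r)$. By Lemma 2(a), $L_V-R_n$ oscillates by $O_P(r/\sqrt n)$ on $J_n$. Also $|R_n-R_{n_*}|\le Cr^2/n$ there. So both $t^1$ and $t^2$ minimize $L_V$ over $J_n$ up to $O_P(r/\sqrt n)$.

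Lemma 2(c), applied to coordinate $j_l$, gives

$$\|f_{t^1}-f_{t^2}\|\ge\Big(\frac1{1+X}-\frac1{1+2X}\Big)r-O_P(n^{-1/2}).$$

This difference has sup norm $O_P(1)$, and $nr^2\to\infty$. By Chebyshev's inequality, its validation norm is also at least $cr$ with probability tending to one.

For large $A$, the hypotheses of Lemma 3 thus hold with probability at least $1/2$, with $\mathcal C$ the path over $J_n$ and $g_0=\tilde g$. By (8), $\Pr(d\ge cr)\ge c$. The oracle error is at most $\|f_{t^1}\|=O_P(r)$, by (11) and (12). ∎

For cubic splines this gives $d\ge cn^{-3/7}$, with probability bounded below, at infinitely many $n$.

### A Constrained Group Lasso (Proof of Theorem 3(b))

Write $\theta=(\theta_0,\beta)\in\mathbb R\times\mathbb R^N$, and let $r=N^{-1/3}$ and $\theta^*=(r,0)$. Put $P(\theta)=|\theta_0|+|\beta|$ if $|\beta|\le r$, and $P=\infty$ otherwise.

Let $(Z_0,Z)$ be the training least squares estimate. The path is given by

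$$\hat\theta_0=\operatorname{sgn}(Z_0)(|Z_0|-\lambda)_+,\qquad\hat\beta=\min\{r,(|Z|-\lambda)_+\}\,Z/|Z| .$$

It ends at zero, so the oracle error is at most $r$.

Uniformly over $N<n\le N^{3/2}$, with probability tending to one, $|Z_0|\le2r$ and $|Z|\ge3r$. On that event, $\hat\theta_0$ shrinks to zero while $|\hat\beta|$ stays at $r$, and only then does $\hat\beta$ shrink. So the path has length at most $3r$, and its squared error is at least $r^2$ everywhere.

The two ends of the path are at least $r$ apart. Their squared errors are $r^2+O_P(1/n)$ and $r^2$. Lemma 3 with $g_0=\tilde g$ completes the proof. ∎
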